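# How Many Examples Must a Loss Couple? A Sharp Law for Envelope Objectives under Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many losses for noisy labels compare the examples in a batch, in the hope that this can replace knowledge of the noise. We determine how far it can. Consider $K$ balanced classes, an unknown transition matrix with flip rates at most $\eta<1/2$, and an arbitrary hypothesis class of small optimal error. Let $\rho_s$ be the best approximation factor for the clean error among all losses that couple $s$ examples. We prove

$$\rho_s=1+\Theta_\eta\Big(\big(\tfrac{\eta}{1-\eta}\big)^{s}\Big)\quad\text{for } s<K/2,\qquad\quad \rho_s=1\iff s\ge K.$$

The rate is attained by a *cycle envelope*, a regularizer that needs neither the transition matrix nor anchor points nor clean data. Two natural hopes fail. Objectives built from confidence margins and their batch quantiles never improve on the factor $1/(1-2\eta)$ of plain risk minimization. With three or more classes and any non-uniform prior, no loss of any order has a factor below $1+\Omega(\eta)$.

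## 1 Introduction

The cheapest way to protect a classifier from label noise is to change its loss. Loss correction needs the transition matrix (Patrini et al., 2017). Symmetric losses avoid it, but for misspecified models their guarantees need uniform noise (Ghosh et al., 2017). A third family lets examples interact. Peer losses pair one example's prediction with another's label (Liu and Guo, 2020), and the determinant loss uses the confusion matrix of a batch (Xu et al., 2019).

Conformal Margin Risk Minimization (CMRM) of Shi et al. (2026) states the ambition of this family clearly: an *envelope*, added to a base loss and calibrated on each batch, should provide robustness without privileged knowledge. Its learning bound, however, retains the distance between the noisy and clean label distributions as an additive term. It does not show that the batch removes any of the bias caused by noise. This leads to our question: *how much of that bias can a loss remove by coupling $s$ examples, and which loss does so?*

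Table 1 gives the answer, with $\theta=\eta/(1-\eta)$.

| Objective | Examples coupled | Factor for the clean error |
|---|---|---|
| Noisy 0–1 loss | 1 | $1/(1-2\eta)$ |
| Margins and batch quantiles | any | $\ge 1/(1-2\eta)$ |
| **Cycle envelope**, balanced classes | $s$ | $1+O_\eta(\theta^s)$ |
| Any loss, balanced classes | $s<K/2$ | $\ge 1+(1-\theta^2)\theta^s$ |
| Best loss, balanced classes | $s\ge K$ | $1$ |
| Any loss, non-uniform prior $\pi$, $K\ge3$ | any | $\ge 1+a_\pi\eta$ |

**Table 1:** Approximation factors under unknown class-conditional noise.

**Contributions.**

- We construct an envelope of order $s$ and prove a learning bound for its empirical minimizer over any hypothesis class. Noise bias enters as $\theta^s$ times the optimal risk, plus a second-order term (Theorem 1).
- We prove that no loss improves this rate for $s<K/2$, and that exactness first becomes possible at $s=K$ (Theorem 2).
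- We show that margin-based objectives gain nothing in the worst case (Proposition 1), and that class imbalance stops the gain for every loss (Theorem 3).

## 2 Related Work

**Noise-robust losses.** Pointwise losses immune to uniform noise are well understood (van Rooyen et al., 2015; Ghosh et al., 2017). With two classes, the balanced error is immune to class-conditional noise (Menon et al., 2015), and the peer loss recovers the clean minimizer on balanced data (Liu and Guo, 2020). This gives $\rho_2=1$ for $K=2$. Chen et al. (2021) and Zhu et al. (2024) give conditions under which ignoring noise still identifies the perfect or Bayes classifier. We do not assume that the hypothesis class contains it.

The closest work is that of Xu et al. (2019). They observe that noise only shifts the log-determinant of the confusion matrix by a constant. Our envelope starts from this identity. Their theorem preserves the ranking of classifiers by determinant, and gives neither an approximation guarantee for the error nor a lower bound.

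**Losses on several observations.** The expectation of a loss on $s$ observations is a polynomial of degree $s$ in the distribution. This fact is central to multi-observation elicitation (Casalaina-Martin et al., 2017) and to peer prediction (Kong, 2020). Aznag et al. (2026) and Kong (2026) study which polynomials satisfy the data-processing inequality exactly. We study approximation of the clean error, including degrees at which exactness is impossible.

**Estimating the noise.** One can also estimate the transition matrix, now with finite-sample guarantees (de Juan et al., 2026), and then correct the loss. Such procedures store information between stages, so our lower bounds do not apply to them.

## 3 Problem Setup and Motivation

**Notations.** Let $(X,Y)\sim\mathcal P$ with $Y\in[K]$ and $K\ge2$. The class prior $\pi$ is positive, $\Pi=\operatorname{diag}(\pi)$, and $\chi=\max_k\pi_k/\min_k\pi_k$. A classifier $f$ outputs a confidence vector $P_f(X)$ and predicts its largest coordinate, with ties broken uniformly. Its clean error is $R(f)$.

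For a matrix $M$, let $\|M\|$ be the largest absolute row sum and $|M|_1$ the sum of all absolute entries. Then $|\operatorname{tr}(MN)|\le|M|_1\|N\|$. We write $e_k$ for the standard basis and $\mathbf 1$ for the all-ones vector.

**Learning with Noisy Labels.** We observe $\widetilde Y$ with $\mathbb P(\widetilde Y=j\mid Y=i,X)=T_{ij}$. The unknown matrix $T$ lies in the set $\mathcal T_\eta$ of row-stochastic matrices with diagonal at least $1-\eta$, where $0<\eta<1/2$.

**Batch Losses.** A *loss of order $s$* is any real function of $s$ pairs $(P_f(X_i),\widetilde Y_i)$. Its *batch risk* is its expectation over $s$ independent noisy examples. The loss may depend on $K$, $\pi$ and $\eta$, but not on $T$.

The loss *has factor* $\rho\ge1$ if the following holds for some $\varepsilon>0$. For every $\mathcal P$ with prior $\pi$, every $T\in\mathcal T_\eta$, and every finite class $\mathcal F$ with $R^*:=\min_{\mathcal F}R\le\varepsilon$, each minimizer $\hat f$ of the batch risk satisfies

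$$R(\hat f)\le\rho R^*.$$

Let $\rho_s$ be the infimum of the factors of all losses of order $s$. It is nonincreasing in $s$. Restricting to small $R^*$ only strengthens our lower bounds.

**Limitations of Existing Approaches.** Call a loss *score-based* if it uses the batch only through per-example scores $S(P_f(X_i),\widetilde Y_i)$, possibly vector-valued, that are invariant under renaming the classes. Small-loss trimming is score-based. So is multi-class CMRM on top of cross-entropy, focal loss or generalized cross-entropy.

**Proposition 1 (Scores do not help).** *For every prior and every order, each factor of a score-based loss is at least $1/(1-2\eta)$. The noisy 0–1 loss attains this factor.*

A score records whether a prediction disagrees with a label. It forgets which two classes are involved, and that is the information the envelope uses.

## 4 Cycle Envelope Framework

### 4.1 General Framework

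**Base Loss.** Let $\ell(p,y)=1-g_y(p)$, where $g\ge0$ and $\sum_kg_k(p)\le1$. Examples are the 0–1 loss, the absolute error $1-p_y$, and the clipped margin loss $1-(p_y-\max_{k\ne y}p_k)^+$. The target is the class-balanced clean risk

$$R_\ell(f)=\frac1K\sum_i\mathbb E\big[\ell(P_f(X),i)\mid Y=i\big].$$

For uniform $\pi$ and the 0–1 loss, this is $R(f)$.

**Confusion Matrix.** Define

$$U_f=\mathbb E\big[g(P_f(X))\,e_{\widetilde Y}^\top\big],\qquad A_f=\Pi^{-1}U_f,\qquad B(A)=I-\frac{A}{1-\eta}.$$

A perfect classifier has $A_f=T$ and $\|B(T)\|=\theta<1$. Near $T$ we can therefore expand $-\log\det(I-B)=\sum_{j\ge1}\operatorname{tr}(B^j)/j$.

**Cycle Envelope.** Let $s$ be a multiple of 4 and $\Gamma=(3-\theta^2)/2$. With $B=B(A)$, set

$$\Phi_s(A)=\underbrace{\sum_{j=1}^s\frac{\operatorname{tr}B^j}{j}}_{\Lambda(A)}+\underbrace{\sum_{k=1}^K\big(\psi(z_k^+)+\psi(z_k^-)\big)}_{\Psi(A)},$$

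$$z_k^\pm=\pm B_{kk}-\sum_{j\ne k}B_{kj},\qquad \psi(z)=\Big(\frac{2z^2-\theta^2}{\sqrt\Gamma}\Big)^{s/2}.$$

For uniform $\pi$, the term $j=1$ is the noisy base risk up to a positive affine map. The remaining terms form the regularizer. The trace of $A^j$ measures cycles of $j$ examples in which each prediction matches the next example's label.

The truncated series can reward very poor classifiers, and $\Psi$ prevents this. It is negligible near $\mathcal T_\eta$ and dominates wherever the series could diverge.

### 4.2 Optimization and Theoretical Analysis

**Optimization.** The function $\Phi_s$ is a polynomial of degree $s$. Replacing the factors of each monomial by independent one-example estimates gives a loss of order $s$ whose batch risk is $\Phi_s(A_f)$.

Let $\widehat U_f$ be the average corresponding to $U_f$ on $n$ training examples. If batches are drawn from these with replacement, the expected loss is $\Phi_s(\Pi^{-1}\widehat U_f)$. This can also be computed directly with $s-1$ matrix products. Let $\hat f$ minimize it over $\mathcal F$, and put $\Delta=\sup_{f\in\mathcal F}|\widehat U_f-U_f|_1$.

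**Theorem 1 (Learning bound).** *There are $s_0,a,C>0$, depending only on $\eta$ and $\chi$, such that the following holds for every multiple $s\ge s_0$ of 4, every class $\mathcal F$ and every $T\in\mathcal T_\eta$. If $f^*\in\mathcal F$ satisfies $K(R_\ell(f^*)+\Delta)\le a$, then*

$$R_\ell(\hat f)\le(1+3\chi\theta^s)\,R_\ell(f^*)+CK\,R_\ell(f^*)^2+C\Delta.$$

**Remark 1.** No additive term proportional to the noise rate appears. The bound is deterministic given $\Delta$. For finite $\mathcal F$, Hoeffding's inequality and a union bound over sign patterns give $\Delta\le\sqrt{2(K^2+\log(|\mathcal F|/\delta))/n}$ with probability at least $1-\delta$.

Next we show that the rate cannot be improved.

**Theorem 2 (Optimal factor).** *Let $\pi$ be uniform.*

1. *If $s\ge K$, then $\rho_s=1$.*
2. *If $s<K$, then $\frac{1-2\eta}{8}(\theta/36)^s\le\rho_s-1\le C_\eta\theta^s$.*
3. *If $2s<K$, then $\rho_s-1\ge(1-\theta^2)\theta^s$.*

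**Remark 2.** To reach a factor $1+\delta$, it is necessary and sufficient to couple $\log(1/\delta)/\log(1/\theta)+O_\eta(1)$ examples, provided this number is below $K/2$. The requirement does not grow with $K$. Also, the two-class guarantee of the peer loss cannot be extended to three classes by any pairwise loss.

Finally, the balanced target in Theorem 1 cannot be replaced by accuracy.

**Theorem 3 (Imbalance barrier).** *Let $K\ge3$ and let $\pi$ be non-uniform. There is $a_\pi>0$ such that, for all $s$ and all $\eta\in(0,1/2)$,*

$$1+a_\pi\eta\le\rho_s\le\frac1{1-2\eta}.$$

**Remark 3.** For small $\eta$, even a loss that knows $\pi$ and couples arbitrarily many examples improves on the excess of plain risk minimization by at most a constant factor. The proof constructs a closed loop of confusion matrices along which an accurate objective would have to increase. The device is the classical commutator loop of Carathéodory (1909) and Chow (1939).

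## 5 Conclusion

Coupling examples can replace knowledge of the transition matrix. With balanced classes, the excess factor shrinks by $\eta/(1-\eta)$ per coupled example and vanishes at $K$ examples. The gain comes from comparing class identities across examples, which margin quantiles do not do.

The positive results have limits. They assume class-conditional noise, a known prior, a bound $\eta$, and optimal risk $O(1/K)$. They concern minimizers rather than the convergence of gradient descent, and a single batch of exactly $s$ examples may estimate $\Phi_s$ with large variance. The lower bounds hold a fortiori for instance-dependent noise, but do not cover objectives that inspect raw inputs. The exact rate for $K/2\le s<K$ remains open.

## References

- A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.
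- P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
- C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.*, 1909.
- S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- P. Chen, J. Ye, G. Chen, J. Zhao, P.-A. Heng. Robustness of accuracy metric and its inspirations in learning with noisy labels. *AAAI*, 2021.
- W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*, 1939.
- X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.
- Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.
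- Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.
- Y. Liu, H. Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. *ICML*, 2020.
- L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.
- A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Y. Shi, P. Li, Z. Zhang, J. Doppa, Y. Yan. Conformal margin risk minimization: An envelope framework for robust learning under label noise. *AISTATS*, 2026. arXiv:2604.06468.
- B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*, 2015.
- Y. Xu, P. Cao, Y. Kong, Y. Wang. $\mathcal L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*, 2019.
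- Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: Ignorance is bliss. *NeurIPS*, 2024.

## Appendix A: Technical Proofs

### A.1 Technical Proofs for Theorem 1

For a classifier $f$, define

$$V_{ki}=\pi_k^{-1}\,\mathbb E\big[g_k(P_f(X))\mathbb 1[Y=i]\big],\qquad E=I-V,\qquad d_i=E_{ii}\in[0,1].$$

Then $A_f=VT$ and $d:=\operatorname{tr}E=KR_\ell(f)$. Since $\sum_kg_k\le1$, we have $\sum_{k\ne i}\pi_kV_{ki}/\pi_i\le d_i$. Hence

$$\sum_{k\ne i}V_{ki}\le\chi d_i,\qquad |E|_1\le2\chi d,\qquad r:=\|E\|\le\chi d. \tag{1}$$

In the next two lemmas, $s\ge s_0$ is a multiple of 4, and $\widehat A$ is any nonnegative matrix with $|\widehat A-VT|_1\le\zeta$. The positive constants $s_0,a_0,a_1,C$ depend only on $\eta$ and $\chi$. The proofs are in Section A.4.

**Lemma 1 (Local estimate).** *If $r+\zeta\le a_0$, then*
$$|\Phi_s(\widehat A)-\Phi_s(T)-d|\le\big(\tfrac98\chi\theta^s+Cr\big)d+C\zeta.$$

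**Lemma 2 (Global growth).** *If $\zeta\le a_0$, then $\Phi_s(\widehat A)-\Phi_s(T)\ge a_1d-C\zeta$.*

**Proof of Theorem 1.** Take $\zeta=\chi K\Delta$, which bounds $|\Pi^{-1}\widehat U_f-A_f|_1$ for every $f$. Let $\hat d$ and $d^*$ be the values of $d$ for $\hat f$ and $f^*$.

Apply Lemma 2 to $\hat f$ and Lemma 1 to $f^*$. Since $\hat f$ is a minimizer, $\hat d\le C(d^*+\zeta)$. For small $a$, Lemma 1 therefore applies to $\hat f$ as well, and

$$\big(1-\tfrac98\chi\theta^s\big)\hat d\le\big(1+\tfrac98\chi\theta^s\big)d^*+C\big((d^*)^2+\zeta\big).$$

Increase $s_0$ so that $\frac98\chi\theta^s\le\frac14$. Then $\hat d\le(1+3\chi\theta^s)d^*+C((d^*)^2+\zeta)$. Divide by $K$. ∎

### A.2 Technical Proofs for Proposition 1 and Theorem 2

The lower bounds use $X=(Y,W)$, with $W$ independent and uniform on $[0,1]$. They use only classifiers whose outputs lie among the vectors $p^{(k)}=\frac12e_k+\frac1{2K}\mathbf 1$. For these, the batch risk of a loss of order $s$ is a polynomial $\Phi(U)$ of degree at most $s$, where $U_{kj}=\mathbb P(P_f(X)=p^{(k)},\widetilde Y=j)$. The perfect classifier has $U=\Pi T$.

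Let $G(T)=\nabla\Phi(\Pi T)$, whose entries have degree at most $s-1$ in $T$. Write $G_k$ and $T_i$ for rows, and define the *costs*

$$c_{ik}(T)=(G_k-G_i)\cdot T_i.$$

Predicting $k$ on a portion of class $i$ of probability $t$ changes $\Phi$ by $t\,c_{ik}+O(t^2)$. If $N$ has zero column sums, then

$$\langle G(T),NT\rangle=\sum_{i\ne k}N_{ki}\,c_{ik}(T). \tag{2}$$

**Lemma 3 (Costs).** *If the loss has factor $\rho$, then:*

*(a) $0\le c_{i'k'}(T)\le\rho\,c_{ik}(T)$ for all $T\in\mathcal T_\eta$, $i\ne k$ and $i'\ne k'$.*

*(b) $\Phi(U)>\Phi(\Pi)$ for every nonnegative $U\ne\Pi$ with column sums $\pi$.*

*Moreover, every polynomial satisfying (b) also satisfies:*

*(c) If $M\ne I$ is row-stochastic and $\pi^\top M=\pi^\top$, then the costs at $(1-u)I+uM$ all vanish for only finitely many $u$.*

Write $\lambda(T)=\min_{i\ne k}c_{ik}(T)$. By (a), $\lambda(T)>0$ whenever $T\in\mathcal T_\eta$ and some cost is nonzero.

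**Proof of Proposition 1.** On the outputs $p^{(k)}$, a score depends only on whether $k=\widetilde Y$. Hence $\Phi(U)=\varphi(\operatorname{tr}U)$ for a polynomial $\varphi$, which is nonconstant by (b). The costs are $-\varphi'(\operatorname{tr}\Pi T)(T_{ii}-T_{ik})$.

Let $T$ flip class 1 to class 2 with probability $u$ and leave the other classes clean. For all but finitely many $u\le\eta$, the costs are nonzero and $c_{21}/c_{12}=1/(1-2u)$. Apply (a) and let $u\uparrow\eta$.

For the upper bound, let $\hat Y$ be the prediction of any classifier $f$. Its noisy error minus $\mathbb P(\widetilde Y\ne Y)$ equals

$$\sum_{i\ne k}\mathbb P(Y=i,\hat Y=k)(T_{ii}-T_{ik})\in\big[(1-2\eta)R(f),\,R(f)\big]. \tag{3}$$

This gives the factor $1/(1-2\eta)$. ∎

**Proof of Theorem 2.**

**Step 1: upper bounds.** For large $s$, apply Theorem 1 to the population risk, with the 0–1 loss, $\Delta=0$ and order $4\lfloor s/4\rfloor$. Letting $\varepsilon\to0$ gives $\rho_s\le1+3\theta^{s-3}$. Proposition 1 covers the remaining values of $s$, whose number depends only on $\eta$.

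For $s\ge K$, use the polynomial $-\det A-\sqrt\varepsilon\operatorname{tr}A$ with the 0–1 loss. Its value at $VT$ exceeds its value at $T$ by

$$\det T\,(1-\det V)+\sqrt\varepsilon\operatorname{tr}(ET). \tag{4}$$

In this paragraph constants may depend on $K$ and $\eta$. We have $|\det V|\le1$ and $1-\det V=d+O(d^2)$. By (3), $(1-2\eta)d\le\operatorname{tr}(ET)\le d$. By diagonal dominance and compactness, $\det T$ is bounded below by a positive constant. Comparison with a classifier having $d\le K\varepsilon$ shows that the minimizer has $d=O(\sqrt\varepsilon)$. For both classifiers, (4) thus equals $d\,\det T\,(1+O(\sqrt\varepsilon))$. The factor is $1+O(\sqrt\varepsilon)$, so $\rho_s=1$.

**Step 2: the lower bound for $2s<K$.** Average $\Phi$ over simultaneous permutations of rows and columns. This preserves (a) and (b), and hence (c).

Let $T=(1-u)I+uM$, where $M$ is the cyclic shift $i\mapsto i+1$ modulo $K$. Choose $u\in(0,\eta]$ with $\lambda(T)>0$, and put $\vartheta=u/(1-u)$. We first show that

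$$G_{kj}=\gamma+h(j-k),\qquad h\text{ supported on }\{-(s-1),\dots,s-1\}. \tag{5}$$

The average of a monomial is proportional to a sum of the form $\sum_\phi\prod_{(v,w)\in\mathcal H}U_{\phi(v)\phi(w)}$. Here $\mathcal H$ is a directed multigraph with at most $s$ edges, and $\phi$ ranges over injections of its vertices into $[K]$. By inclusion–exclusion, $\Phi$ is a linear combination of such sums over *all* maps $\phi$ (see Lovász, 2012, Chapter 5).

Differentiating in $U_{kj}$ deletes one edge and pins its endpoints to $k$ and $j$. Evaluate at $U=T/K$ and consider two cases.

- If the endpoints remain connected, they are joined by at most $s-1$ edges. The sum then vanishes unless $k$ and $j$ have cyclic distance at most $s-1$.
- Otherwise, the sum factors over components. By rotation invariance it does not depend on $k$ or $j$.

Since $G$ is circulant, (5) follows.

Consequently $c_{ik}=m(i-k)-m(0)$, where $m(v)=(1-u)h(v)+u\,h(v+1)$. The function $m$ is supported on $\{-s,\dots,s-1\}$. As $K\ge2s+1$, these residues are distinct and $m(s)=0$. Thus $-m(0)$ is one of the costs, and we normalize it to 1. The other costs are $1+m(v)$ with $v\ne0$.

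The generating function

$$\sum_v m(v)z^v=(1-u+u/z)\sum_vh(v)z^v$$

vanishes at $z=-\vartheta$. Let $1+\alpha$ and $1-\alpha'>0$ be the largest and smallest costs. Separating even and odd $v$ gives

$$1=\sum_{v\ne0}m(v)(-\vartheta)^v\le(\alpha+\alpha')\frac{\vartheta^{-s}}{1-\vartheta^2}.$$

By (a),

$$\rho\ge\frac{1+\alpha}{1-\alpha'}\ge1+\alpha+\alpha'\ge1+(1-\vartheta^2)\vartheta^s.$$

By (c), we may let $u\uparrow\eta$.

**Step 3: the lower bound for $s<K$.** Put $l=s+1$ and $b=\frac1K\sum_k(G_k-G_l)$, viewed as a column vector. Then $(Tb)_i=\frac1K\sum_k(c_{ik}-c_{il})$, with $c_{ii}=0$. By (a),

$$Tb=\lambda\,\big(e_l-\tfrac1K\mathbf 1+\xi\big),\qquad\max_i|\xi_i|\le\rho-1. \tag{6}$$

Also $T^{-1}\mathbf 1=\mathbf 1$ and $\|T^{-1}\|\le1/(1-2\eta)$ on $\mathcal T_\eta$.

Let $T^0(u)$ flip $i$ to $i+1$ with probability $u$ for each $i\le s$, leaving the other classes clean. The vector $T^0(u)^{-1}e_l$ has first coordinate $(-\vartheta)^s$ and $l$-th coordinate 1, where again $\vartheta=u/(1-u)$.

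By (c), the costs do not vanish identically on the affine hull of $\mathcal T_\eta$. So there is $T^1\in\mathcal T_\eta$, arbitrarily close to $T^0(\eta)$, with $\lambda(T^1)>0$. Consider the segment $T(u)=I+(u/\eta)(T^1-I)$ for $0\le u\le\eta$, and define

$$p=b_1+\frac{b_l}{K-1},\qquad q=\frac{K\,b_l}{K-1}.$$

These are polynomials in $u$ of degree at most $s-1$.

Fix $\delta>(\rho-1)/(1-2\eta)$. If $T^1$ is close enough to $T^0(\eta)$, then (6) gives, on the whole segment,

$$|p-\lambda(-\vartheta)^s|\le2\delta\lambda,\qquad|q-\lambda|\le2\delta\lambda.$$

We will show $\delta\ge(\theta/36)^s/8$, so we may assume $\delta\le1/4$. Then $q\ge\lambda/2$, $q\not\equiv0$, and $|p-(-\vartheta)^sq|\le8\delta q$.

Substitute $u=\vartheta/(1+\vartheta)$, multiply by $(1+\vartheta)^{s-1}$, and write $\vartheta=\theta x$. We obtain polynomials $\tilde p$ and $\tilde q\not\equiv0$ of degree at most $s-1$ with

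$$|\tilde p(x)-(-\theta x)^s\tilde q(x)|\le8\delta\,\tilde q(x)\qquad(0\le x\le1). \tag{7}$$

The Markov brothers' inequality (Borwein and Erdélyi, 1995) implies the following bound. If a polynomial of degree at most $N$ is bounded by 1 on $[0,1]$, its absolute coefficients sum to at most $\mathsf T_N(3)\le6^N$, where $\mathsf T_N$ is the Chebyshev polynomial.

The polynomial on the left of (7) has degree below $2s$. Its coefficients in degrees at least $s$ are $\pm\theta^s$ times those of $\tilde q$. Hence

$$\theta^s\max_{[0,1]}\tilde q\le36^s\cdot8\delta\max_{[0,1]}\tilde q.$$

Let $\delta\downarrow(\rho-1)/(1-2\eta)$. ∎

### A.3 Technical Proofs for Theorem 3

The upper bound is Proposition 1. For the lower bound, all constants depend only on $\pi$.

**Step 1: two noncommuting directions.** Let $\mathcal A=\{Q:Q\mathbf 1=0,\ \pi^\top Q=0\}$. This set is closed under matrix products and has the identity element $I-\mathbf 1\pi^\top$. For $Q\in\mathcal A$, put

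$$\tau(Q)=-\operatorname{tr}(\Pi Q)=\sum_{i\ne k}(\Pi Q)_{ki}.$$

Since $\tau(I-\mathbf 1\pi^\top)=\sum_k\pi_k^2-1\ne0$, some multiple $H$ of this identity element has $\tau(H)=1$. It commutes with all of $\mathcal A$.

Assume $\pi_1\ne\pi_2$. Let $v=e_1-e_2$ and $w=e_1+e_2-2e_3$. The matrices $J_1=\Pi^{-1}vv^\top$ and $J_2=\Pi^{-1}wv^\top$ lie in $\mathcal A$. Using $v^\top w=0$,

$$\tau(J_1J_2-J_2J_1)=-2(1/\pi_1-1/\pi_2)\ne0.$$

After subtracting multiples of $H$ and rescaling, we may assume that $\tau(J_1)=\tau(J_2)=0$ and $\tau(J_1J_2-J_2J_1)=1$.

**Step 2: a closed loop.** For small $t>0$, let

$$W_t=-\log\big(e^{-tJ_2}e^{-tJ_1}e^{tJ_2}e^{tJ_1}\big)=t^2(J_1J_2-J_2J_1)+O(t^3).$$

The power series show that $W_t\in\mathcal A$. Let $Q_1,\dots,Q_4$ be $tJ_1,\,tJ_2,\,-tJ_1,\,-tJ_2$, each increased by $t^2H/8$. Let $Q_5=W_t-t^2H/2$. Then

$$e^{Q_5}\cdots e^{Q_1}=I,\qquad\tau(Q_m)\ge t^2/8,\qquad|Q_m|_1\le Ct.$$

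By (c), there is $u\in[\eta/4,\eta/2]$ such that $T_0=(1-u)I+u\mathbf 1\pi^\top$ has $\lambda(T_0)>0$. Starting at $T_0$, follow $\dot T=Q_mT$ for one unit of time, for $m=1,\dots,5$ in turn. This path is closed and preserves row sums. It moves each entry by $O(t)$. The off-diagonal entries of $T_0$ are at least $\eta\min_k\pi_k/4$, and its diagonal entries are at least $1-\eta/2$. So the path stays in $\mathcal T_\eta$ when $t$ is a small enough constant multiple of $\eta$.

**Step 3: the contradiction.** The matrix $\Pi Q_m$ has zero column sums. By (2) and (a), the derivative of $\Phi(\Pi T)$ along the $m$-th segment is

$$\sum_{i\ne k}(\Pi Q_m)_{ki}\,c_{ik}(T)\ge\lambda(T)\big(t^2/8-(\rho-1)Ct\big).$$

If $\rho-1<t/(8C)$, this derivative is nonnegative everywhere and positive at the start. That is impossible on a closed path. Hence $\rho\ge1+t/(8C)=1+a_\pi\eta$. ∎

### A.4 Proofs for Technical Lemmas

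**Properties of the penalty.** Define $\beta,\theta_1>0$ by

$$2\beta^2-\theta^2=\Gamma,\qquad 2\theta_1^2-\theta^2=\Gamma^{1/4}\theta^2.$$

Since $1<\Gamma<2-\theta^2$, we have $\theta<\theta_1<\beta<1$. The exponent $s/2$ is even, so $\psi\ge0$. The following facts are immediate from the formula for $\psi$.

- **(P1)** If $z\ge\beta$, then $\psi(z)\ge\Gamma^{s/4}\max(1,z)^s$.
- **(P2)** On $[-\theta_1,\theta_1]$, we have $\psi\le1$ and $|\psi'|\le\mu_s:=2s(\Gamma^{-1/8}\theta)^{s-2}$. Note that $\mu_s=o(\theta^s)$.
- **(P3)** If $|z_0|\le\theta$, then $\psi(z)-\psi(z_0)\ge-\mu_s|z-z_0|$ for all real $z$. This follows from (P2), because $\psi$ increases in $|z|$ for $|z|\ge\theta$.

Each $|z_k^\pm|$ is at most the absolute sum of row $k$ of $B$. If $A\ge0$, the larger of $z_k^+$ and $z_k^-$ equals that sum.

We also use an estimate obtained by differentiating along a segment. If $\|B\|,\|B'\|\le b$, then

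$$\tfrac1j\,|\operatorname{tr}B^j-\operatorname{tr}B'^j|\le b^{j-1}|B-B'|_1. \tag{8}$$

Finally, $B_0:=B(T)=-\theta S$, where $S=(T-(1-\eta)I)/\eta$ is row-stochastic.

**Proof of Lemma 1.** Choose $a_0\le(\theta_1-\theta)/2$. Then all matrices $B$ below have norm at most $\theta_1$. By (8) and (P2), replacing $\widehat A$ by $VT$ changes $\Phi_s$ by at most $C\zeta$.

We have $B(VT)=B_0+D$, where $D=ET/(1-\eta)=E(I-B_0)$. By (1), $|D|_1\le4\chi d$ and $\|D\|\le2r$. Along $B_0+tD$, the derivative of $\Lambda$ at $t=0$ telescopes:

$$\sum_{j=1}^s\operatorname{tr}(DB_0^{j-1})=\operatorname{tr}\big(E(I-B_0^s)\big)=d-\theta^s\operatorname{tr}(ES^s).$$

By (1),

$$|\operatorname{tr}(ES^s)|\le\sum_i\Big|d_i(S^s)_{ii}-\sum_{k\ne i}V_{ki}(S^s)_{ik}\Big|\le\chi d.$$

For $t\in[0,1]$, the second derivative has absolute value at most

$$\sum_{j\ge2}(j-1)\theta_1^{j-2}|D|_1\|D\|\le Crd.$$

By (P2), $|\Psi(VT)-\Psi(T)|\le2\mu_s|D|_1\le8\chi\mu_sd$. For large $s_0$, this is at most $\chi\theta^sd/8$. Taylor's formula completes the proof. ∎

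**Proof of Lemma 2.** Let $b_k$ be the absolute sum of row $k$ of $B(\widehat A)$. Call $k$ *bad* if $b_k>\beta$, and *good* otherwise. Form $\widehat A'$ and $V'$ by replacing the bad rows of $\widehat A$ and $V$ with the corresponding rows of $T$ and $I$.

Then $|\widehat A'-V'T|_1\le\zeta$ and $\|B(\widehat A')\|\le\beta$. For small $a_0$, it follows that $\|B(V'T)\|\le\beta_1:=(1+\beta)/2$.

**Step 1: bad rows.** Expand $\operatorname{tr}B^j$ over closed walks of length $j$. Walks that avoid bad vertices have the same weight for $B(\widehat A)$ and $B(\widehat A')$.

Rotate every other walk so that it starts at a visited vertex $k$ with the largest $b_k$. This vertex is bad, and at most $j$ walks have the same rotation. For either matrix, the rotated walks from $k$ have total absolute weight at most $b_k^j$, since every row they use has absolute sum at most $b_k$. Therefore

$$\Lambda(\widehat A)-\Lambda(\widehat A')\ge-2s\sum_{k\text{ bad}}\max(1,b_k)^s.$$

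Apply (P1) and (P2) to the bad rows and (P3) to the good rows:

$$\Psi(\widehat A)-\Psi(T)\ge\sum_{k\text{ bad}}\big(\Gamma^{s/4}\max(1,b_k)^s-2\big)-2\mu_s(4\chi d+2\zeta).$$

For large $s_0$ we have $\Gamma^{s/4}\ge2s+3$. In the sum of these two bounds, each bad $k$ then contributes at least $1\ge d_k$.

**Step 2: good rows.** By (8), $\Lambda(\widehat A')-\Lambda(V'T)\ge-C\zeta$. The logarithmic series converges at both $V'T$ and $T$. In particular both have positive determinant, and so does $V'$. Bounding the difference of the two tails by (8),

$$\Lambda(V'T)-\Lambda(T)\ge-\log\det V'-\frac{4\chi\beta_1^s}{1-\beta_1}\,d.$$

For good $k$, the value of $z_k^+$ at $VT$ is at most $\beta_1$. Since $T_{ik}<1/2$ for $i\ne k$, this gives

$$(1-\eta)(1-\beta_1)\le\sum_iV_{ki}(2T_{ik}-1)\le V_{kk}.$$

Thus $1-d_k\ge a_2:=(1-\beta_1)/2$.

The determinant of $V'$ equals the principal minor of $\Pi V\Pi^{-1}$ on the good indices. Column $k$ of that minor has diagonal entry $1-d_k$ and nonnegative off-diagonal entries summing to at most $d_k$. Hadamard's inequality gives

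$$\det V'\le\prod_{k\text{ good}}\big(1-2d_k(1-d_k)\big)^{1/2}\le\exp\Big(-a_2\sum_{k\text{ good}}d_k\Big).$$

**Step 3: conclusion.** Adding the bounds,

$$\Phi_s(\widehat A)-\Phi_s(T)\ge\Big(a_2-\frac{4\chi\beta_1^s}{1-\beta_1}-8\chi\mu_s\Big)d-C\zeta.$$

For large $s_0$, the coefficient of $d$ is at least $a_1:=a_2/2$. ∎

**Proof of Lemma 3.**

(a) Fix $\rho'>\rho$. Let $f'$ err only by predicting $k'$ on a portion of class $i'$ of probability $t$. Let $f$ err only by predicting $k$ on a portion of class $i$ of probability $\rho't$. For small $t$, the classifier $f$ cannot be a minimizer over $\{f,f'\}$. Hence

$$\rho't\,c_{ik}+O(t^2)>t\,c_{i'k'}+O(t^2),$$

and so $\rho'c_{ik}\ge c_{i'k'}$. Taking $(i,k)=(i',k')$ shows that costs are nonnegative. Now let $\rho'\downarrow\rho$.

(b) Take $T=I$. The matrix $U$ is realized by a classifier with positive error. In the class consisting of this classifier and the perfect one, $R^*=0$. So the imperfect classifier is not a minimizer.

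(c) Put $T_u=(1-u)I+uM$. The costs are polynomials in $u$, so if (c) fails they vanish for all $u$. For $u<1/2$, the matrix $T_u$ is invertible, and

$$\frac{d}{du}\Pi T_u=NT_u,\qquad N=\Pi(M-I)T_u^{-1}.$$

The columns of $N$ sum to zero. By (2), $\Phi(\Pi T_u)$ is constant and equal to $\Phi(\Pi)$. But for $0<u<1/2$, the matrix $\Pi T_u$ is nonnegative, has column sums $\pi$, and differs from $\Pi$. This contradicts (b). ∎
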